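# Completely Online Learning in Contextual Bandits with Adaptive Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to polynomial factors, when a contextual bandit algorithm can have $\sqrt T$ regret without storing its history. Rewards are Bernoulli and realizable, contexts come from a finite set and may depend on past actions, and computation is unrestricted. The answer depends on one parameter of the reward class, its *residual dimension* $D$.

For every class we give an algorithm with memory polynomial in $D$ and regret of order $D\sqrt T$, up to factors polynomial in the number of arms, in $\log T$, and in the description lengths of a context and a hypothesis. Conversely, for every class closed under affine attenuation of the rewards, any randomized algorithm with $M$ bits has regret at least $\sqrt{DT/M}$, up to logarithms, at all horizons polynomially longer than the one at which $D$ is measured.

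For networks with fixed gates and unclipped outputs in $[1/4,3/4]$, the dimension is polynomial at constant depth and can grow exponentially with depth. One unknown halfspace gate in the plane forces regret of order $(T^2/M)^{1/3}$ when $\log T\lesssim M\lesssim\sqrt T$.

## 1 Introduction

Realizable contextual bandits are well understood when memory is free. For any finite class of reward functions, a reduction to online regression gives $\sqrt T$ regret, even if the contexts are chosen adaptively [3, 4]. The general regression algorithm behind this result keeps either one weight per hypothesis or the entire history.

Sezener et al. [1] argued for *completely online* methods, which neither store nor revisit their data. Their algorithm keeps only the weights of a Gated Linear Network (GLN) [2] and a counter for each gate cell and arm. It performs well against methods that retrain on stored data, but its analysis is asymptotic. This leaves a basic question open: for which reward classes can a completely online method attain the $\sqrt T$ rate?

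One body of work answers such questions for particular models. Linear rewards have a small sufficient statistic, which can sometimes be compressed further by sketching [5, 6]. Bounded eluder dimension [7] allows the data used for exploration bonuses to be subsampled [8]. Memory–regret tradeoffs are also known for streams of arms [9] and for prediction with expert advice [10].

A second body of work concerns learning from i.i.d. samples. Steinhardt, Valiant and Wager [11] connected bounded memory with statistical queries. Gonen, Lovett and Moshkovitz [12] used this connection to characterize bounded-memory classification in a certain parameter regime, which is the closest earlier result of our kind. Lower bounds are known for parities [13, 14], linear regression [15] and the detection of weak correlations [16, 17]. These results do not settle our question. A simulation that loses a polynomial factor in accuracy also loses the $\sqrt T$ rate, and with adaptive contexts there is no fixed distribution to query.

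In this work we give a necessary and sufficient condition. For classes that have short descriptions and are closed under attenuation, $\sqrt T$ regret against adaptive contexts is attainable with memory polylogarithmic in $T$ exactly when the residual dimension is polylogarithmic in $T$ (Corollary 9, which allows polylogarithmic factors in the regret). Sufficiency needs no closure assumption. We know of no earlier characterization of this kind for contextual bandits.

Our algorithm keeps counters for a few test functions, which it replaces over time. The main difficulty is that a test must be chosen before the contexts on which it will be used are known. We show that the tests can be scheduled so that no hypothesis escapes them more than logarithmically many times. The algorithm is not computationally efficient.

## 2 Background

**Bandits with bounded memory.** Let $\mathcal X$ be a finite set of contexts and let $\mathcal F\subseteq[0,1]^{\mathcal X}$. Each of $K$ arms has an unknown mean function $f_a\in\mathcal F$. In round $t$ the environment chooses $x_t$, possibly using all earlier contexts, actions and rewards. The learner chooses $a_t$ and receives a Bernoulli reward with mean $f_{a_t}(x_t)$. For a known horizon $T\ge2$,
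$$\mathrm{Reg}=\mathbb E\sum_{t=1}^T\Big(\max_a f_a(x_t)-f_{a_t}(x_t)\Big).$$

An *$M$-bit learner* has at most $2^M$ states between rounds. Its action and next state are arbitrary randomized functions of its state, the round number and what it has observed in that round. It knows $\mathcal F$. Our lower bounds also allow it a secret random seed that does not count as memory. We write $\bar M=M+\log_2(T+1)$, and $c$ denotes a positive absolute constant.

**Description length.** Let $\mathcal F_T\subseteq\mathcal F$ be a smallest $T^{-2}$-net in the supremum norm, and put
$$N=N(T)=\log_2\big(2T\,|\mathcal X|\,|\mathcal F_T|\big).$$
With unlimited memory, regret $O(K\sqrt{TN})$ is always attainable [3].

**Residual dimension.** A *point* $z=(x,p)\in\mathcal X\times[0,1]$ is a context together with a forecast. The *residual* of $f$ at $z$ is $h_f(z)=f(x)-p$. For a finitely supported nonnegative measure $\mu$ on points, $|\mu|$ is its total mass, and $\langle\cdot,\cdot\rangle_\mu$ and $\|\cdot\|_\mu$ refer to $L^2(\mu)$. We call $\|h_f\|_\mu^2$ the *energy* of $f$.

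Functions $f_1,\dots,f_k$ are *spread* under $\mu$ if
$$\|h_{f_i}\|_\mu^2\ge1\ \text{ for all }i,\qquad\Big\|\sum_i a_ih_{f_i}\Big\|_\mu^2\le4\sum_i a_i^2\ \text{ for all }a\in\mathbb R^k.$$
The *residual dimension* $D(T)$ is the largest $k$ such that some $f_1,\dots,f_k\in\mathcal F$ are spread under a measure of mass at most $T$. It counts the nearly orthogonal ways in which one sequence of forecasts can be wrong.

If $\Pi$ is an orthogonal projection of rank $r$ in $L^2(\mu)$, spread functions satisfy
$$\sum_i\|\Pi h_{f_i}\|_\mu^2\le4r.\tag{1}$$
In particular, $D(T)\le4(|\mathcal X|+1)$.

The definition adapts the strong statistical query dimension [18, 19]. Here correlations are measured relative to the size of the residuals, over all distributions and all scales visible within $T$ rounds.

**Attenuation.** The class $\mathcal F$ is *closed under attenuation* if $\varphi\circ f\in\mathcal F$ for every $f\in\mathcal F$ and every affine map $\varphi$ from $[0,1]$ into $[1/4,3/4]$. This says that a pattern in the rewards may be weak, shifted or reversed. Only the general lower bound uses this property.

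## 3 Probe-and-Count Contextual Bandits

We first describe a deterministic forecaster for one arm and a finite class. It sees $x_t$, predicts $p_t$, and then sees a Bernoulli label $y_t$ with mean $f^*(x_t)$, where $f^*\in\mathcal F$. For a finite class, $N$ is computed with $\mathcal F$ in place of $\mathcal F_T$. Set
$$d=D(T)+1,\qquad \ell=\lfloor\log_2T\rfloor+1,\qquad J=\lfloor\log_2|\mathcal F|\rfloor+1,\qquad\beta=1+\ln(4T^2|\mathcal F|),$$
$$\lambda=\frac1{20d},\qquad\Lambda=100d^2\beta,\qquad\Gamma=2\Lambda\ell(J+1),\qquad R=12d^2\ell^2(J+1).$$

**Blocks and summaries.** A *block* is a dyadic interval $\{i2^j+1,\dots,(i+1)2^j\}$ contained in $\{1,\dots,T\}$. Let $\mu_B$ be the counting measure of the points $(x_t,p_t)$ with $t\in B$. When $B$ ends, the forecaster computes a short *summary* $\nu_B$ that approximates $\mu_B$ (Lemma 2).

The binary expansion of $t$ partitions $\{1,\dots,t\}$ into at most $\ell$ blocks, whose summaries are always kept. Summing over these blocks, define
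$$e_t(f)=\sum_B\|h_f\|_{\mu_B}^2=\sum_{u\le t}(f(x_u)-p_u)^2,\qquad\tilde e_t(f)=\sum_B\|h_f\|_{\nu_B}^2.$$
The aim is to keep $e_T(f^*)$ small.

**Probes.** Before a block $B$ begins, it is assigned a set $G_B\subseteq\mathcal F$ of *probes*. For a summary $\nu$, let
$$U_\nu=\{f:\Lambda\le\|h_f\|_\nu^2\le3\Lambda\}.$$
A set $G$ *catches* $f\in U_\nu$ if some $g\in G\cap U_\nu$ satisfies $|\langle h_f,h_g\rangle_\nu|\ge\Lambda/d$. It *misses* the other members of $U_\nu$. Lemma 3 provides, for each $V\subseteq\mathcal F$, a small set $\mathrm{Probe}(V)$ that misses few members of $V$ under every summary.

**Levels.** A completed block $B$ is *heavy* for $f$ if $\|h_f\|_{\nu_B}^2\ge\Lambda$. It is *critical* for $f$ if it is heavy and none of its proper sub-blocks is. The *level* of $f$ is its number of critical blocks so far.

Call $f$ a *survivor* if $G_B$ missed it under $\nu_B$ in each of its critical blocks. For $0\le\kappa\le J$, let $V_\kappa(t)$ be the set of survivors of level $\kappa$ after round $t$. These sets are defined through the whole history. We will show that they can be recovered from a small *archive* of past blocks.

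**Algorithm 1: the forecaster in round $t$.**

1. For each block $B$ starting at $t$, set $G_B=\bigcup_{\kappa=0}^J\mathrm{Probe}(V_\kappa(t-1))$. Create counters $C_{B,g,\omega}=0$ for $g\in G_B$ and $\omega\in\{-1,1\}$.
2. Given $x_t$, define $\Psi(p)=\sum_{B\ni t}\sum_{g\in G_B}\sum_\omega e^{C_{B,g,\omega}}\,\omega\,(g(x_t)-p)$. If $\Psi(0)\le0$, put $p^\circ=0$. Otherwise, if $\Psi(1)\ge0$, put $p^\circ=1$. Otherwise let $p^\circ$ be the root of $\Psi$.
3. Output $p_t$, which is $p^\circ$ rounded down to a multiple of $1/T$.
4. Given $y_t$, add $\omega\lambda(g(x_t)-p^\circ)(y_t-p^\circ)-\lambda^2(g(x_t)-p^\circ)^2$ to each current counter, and round it down to a multiple of $1/T$.
5. For each block $B$ ending at $t$, compute $\nu_B$, discard its counters, and archive $(B,\nu_B,G_B)$.
6. Delete every archived block that is heavy for no $f$ with $\tilde e_t(f)\le4\Gamma$.

Steps 2–4 are an instance of defensive forecasting [20]. They ensure that $f^*$ is never caught. The schedule in step 1 ensures that every function with large cumulative energy is caught.

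**The bandit policy.** Keep one forecaster per arm, using the class $\mathcal F_T$, and advance it only when its arm is played. Given their forecasts $\hat p_a$ for the current context, let $a^+$ be a maximizer. Play each $a\ne a^+$ with probability
$$\frac1{K+\gamma(\hat p_{a^+}-\hat p_a)},\qquad\gamma=\sqrt{6T/(\Gamma+1)},$$
and play $a^+$ otherwise. This is the inverse gap weighting rule of [4, 3].

## 4 Memory and Regret

This section states the results, and the Appendix contains the proofs. Lemmas 1–4 and Theorem 5 assume a finite class.

We first bound how much energy different functions can place on different parts of one measure.

**Lemma 1 (packing lemma).** *Let $\mu=\mu_1+\dots+\mu_m$ have mass at most $T$, and let $E\ge1$. If $f_1,\dots,f_m\in\mathcal F$ satisfy $\|h_{f_j}\|_\mu^2\le E$, then $\sum_j\|h_{f_j}\|_{\mu_j}^2\le d^2E$.*

This bounds the size of the archive. Combined with sensitivity sampling [21, 8] and merge-and-reduce [22], it also gives the summaries.

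**Lemma 2 (summary lemma).** *There are a set of at most $2^b$ measures of mass at most $2T$, called summaries, with $b=O(d^4N^5)$, and a deterministic rule that computes the summary of a block from those of its halves. A single round has $\nu_B=\mu_B$, and for every block $B$ and all $f,g\in\mathcal F$,*
$$\big|\langle h_f,h_g\rangle_{\nu_B}-\langle h_f,h_g\rangle_{\mu_B}\big|\le\frac{\|h_f\|_{\mu_B}^2+\|h_g\|_{\mu_B}^2+2}{100d}.\tag{2}$$

Next we need probes that work whatever contexts arrive. They come from a sample compression argument in the style of [23].

**Lemma 3 (probe lemma).** *Every $V\subseteq\mathcal F$ has a subset $\mathrm{Probe}(V)$ of size $O(d^6N^8)$ that, under each summary, misses at most $|V|/(2R)$ members of $V$.*

The counters keep the true residual nearly orthogonal to the residual of each probe.

**Lemma 4 (counter lemma).** *With probability at least $1-1/T$, every block $B$ and every $g\in G_B$ satisfy*
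$$|\langle h_g,h_{f^*}\rangle_{\mu_B}|\le2\lambda\|h_g\|_{\mu_B}^2+2\beta/\lambda.$$

These lemmas give the upper bounds.

**Theorem 5 (forecasting error).** *Algorithm 1 can be implemented with $O(d^8N^{13})$ bits between rounds. For every $f^*\in\mathcal F$ and every adaptive choice of contexts, with probability at least $1-1/T$,*
$$\sum_{t=1}^T(p_t-f^*(x_t))^2\le\Gamma=O(d^2N^3).$$

**Theorem 6 (regret).** *For every class $\mathcal F$, with $d=D(T)+1$, the bandit policy uses $O(Kd^8N^{13})$ bits and has regret $O\big(Kd\sqrt{TN^3}\big)$ against adaptive contexts.*

We now turn to lower bounds. The environment repeats a context until the learner tries the uncertain arm or a time limit expires, and then moves on. Both outcomes are costly on average. The evidence is dispersed over many contexts, and a small memory retains little of it. The information argument follows the approach of [16, 17].

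**Lemma 7 (stalling lemma).** *Consider points $z_u=(x_u,p_u)$ for $1\le u\le m$, functions $f_1,\dots,f_k:\mathcal X\to[0,1]$, an index $j$, numbers $A\ge1$ and $\Delta\in(0,1]$, and an integer $q\ge1$. Suppose that:*

- *(a) $\sum_u\big(\sum_ia_ih_{f_i}(z_u)\big)^2\le5A\sum_ia_i^2$ for all $a\in\mathbb R^k$;*
- *(b) for each $u$, at least $k/4$ indices $i$ have $f_i(x_u)\le f_j(x_u)$;*
- *(c) for each $u$, at least $k/q$ indices $i$ have $f_i(x_u)\ge f_j(x_u)+2\Delta$.*

*Put $\rho=m\Delta^2/(qA)$ and $W=\lfloor T/(mq)\rfloor$. If $W\ge\max\{1,(k/\bar M)^2\}$, then every $M$-bit learner has regret at least $c\sqrt{\rho^3kT/\bar M}$ on a two-armed instance with means*
$$\tfrac12+\varepsilon f_i\qquad\text{and}\qquad\tfrac12+\varepsilon(f_j+\Delta),$$
*for some $i$ and some $\varepsilon\in(0,1/8]$. The instance uses only the contexts $x_u$. If each $h_{f_i}$ is nonzero for at most one $u$, then $W\ge\max\{1,k/\bar M\}$ suffices.*

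Every spread family contains such a configuration, with only logarithmic losses.

**Theorem 8 (memory–regret lower bound).** *Let $\mathcal F$ be closed under attenuation, let $20\le k\le D(T_0)$, and let $T\ge32k^5T_0$. Every $M$-bit learner satisfies*
$$\mathrm{Reg}\ \ge\ \frac{c}{\log^3(kT_0)}\sqrt{\frac{kT}{\bar M}}$$
*on some two-armed instance from $\mathcal F$ with adaptive contexts. The environment needs to observe only the actions.*

The two bounds combine into the characterization.

**Corollary 9 (characterization).** *Let $(\mathcal F_n)$ be a family of classes, each closed under attenuation, with $N(T)\le\mathrm{poly}(n,\log T)$. With adaptive contexts, the following statements are equivalent, each being required for all $n$ and $T$.*

1. *$D(T)\le\mathrm{poly}(n,\log T)$.*
2. *Some deterministic forecaster has memory and expected error $\mathbb E\sum_t(p_t-f^*(x_t))^2$ at most $\mathrm{poly}(n,\log T)$.*
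3. *For every $K$, some learner has memory $K\,\mathrm{poly}(n,\log T)$ and regret $K\sqrt T\,\mathrm{poly}(n,\log T)$.*
4. *Statement 3 holds for $K=2$.*

## 5 Consequences for Gated Networks

Some classes admit a sharper lower bound. Say that $\mathcal F$ *isolates* $x_1,\dots,x_n$ if, for each $i$ and all $\alpha,\alpha'\in[1/4,3/4]$, some $f\in\mathcal F$ equals $\alpha'$ at $x_i$ and $\alpha$ at the other $n-1$ contexts. This is a version of the star configuration of [24].

**Theorem 10 (isolated contexts).** *If $\mathcal F$ isolates $n\ge2$ contexts and $\bar M\le\sqrt T/2$, then every $M$-bit learner satisfies*
$$\mathrm{Reg}\ \ge\ c\min\Big\{\sqrt{nT/\bar M},\ \big(T^2/\bar M\big)^{1/3}\Big\}$$
*on some two-armed instance from $\mathcal F$ with adaptive contexts.*

Other classes have small dimension.

**Proposition 11 (small dimension).**

- *(i) If all functions in $\mathcal F$ take values in $[1/4,3/4]$ and their logits lie in a linear space of dimension $P$, then $D(T)\le5P+4$.*
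- *(ii) If $\mathcal X\subset\mathbb R$ and $\mathcal F$ consists of the step functions with at most one jump, then $D(T)=O(\log T)$.*

**Fixed gates and constant depth.** Consider a GLN with $r$ inputs, depth $L$, width $w$ and $S$ cells per gate. When clipping is inactive, its output logit is a linear combination of inputs and biases multiplied by cell indicators along paths. Proposition 11(i) therefore applies, with $P\le(r+1)(wS+1)^L$, to those networks whose outputs lie in $[1/4,3/4]$. At constant depth, Theorem 6 gives $\sqrt T$ regret and small memory, up to polynomial factors.

**Fixed gates and growing depth.** Choose one neuron in each layer, ending at the output. Suppose their gates take $n$ joint values on $\mathcal X$, so that $n=S^L$ if every combination of cells occurs. The network isolates one context from each joint cell, as follows.

- The first neuron uses its bias to output logit $1$ in a chosen cell and $0$ elsewhere.
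- Each later neuron passes this value on only in its own chosen cell.
- The last neuron also rescales and shifts it.

Theorem 10 then gives $\bar M\cdot\mathrm{Reg}^2/T\ge cS^L$ at long horizons. Regret within a constant factor of $\sqrt T$ thus requires on the order of one bit per *joint* cell. This holds for every learner, including finite-precision implementations of the per-neuron counting scheme of [1].

**One unknown gate.** Let $\mathcal X=\{(i,i^2):1\le i\le T\}$. Let $\mathcal F$ contain the functions that are constant on some halfplane and on its complement. Here $N=O(\log T)$, so unlimited memory gives regret $O(\sqrt{T\log T})$. The class isolates all $T$ contexts, so memory polylogarithmic in $T$ forces regret $T^{2/3}/\mathrm{polylog}(T)$.

An unknown gate on the line behaves differently. By Proposition 11(ii), it allows $\sqrt T$ regret and small memory up to factors polylogarithmic in $T|\mathcal X|$, although its eluder dimension grows linearly with $|\mathcal X|$.

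## 6 Discussion

Under the assumptions of Corollary 9, one parameter decides whether a contextual bandit learner can discard its history and keep the $\sqrt T$ rate. Whenever any method can do so, a method built from counters and scheduled test functions can do so too, with polynomial overhead.

The result has three main limitations. The polynomial exponents in the upper and lower bounds do not match. The algorithm assumes realizability and uses exhaustive search. The lower bounds use adaptive contexts, so they do not apply to the i.i.d. setting analysed in [1], for which a characterization remains open.

## Broader Impact

This work is theoretical. Small memory should not be read as a privacy guarantee, since the summaries retain some contexts exactly.

## Appendix A. Proofs: Upper Bounds

### Proof of Lemma 1 (packing lemma)

Put $w_j=\|h_{f_j}\|_{\mu_j}^2$ and $w=\sum_jw_j$. Suppose that $w>d^2E$. Draw $j_1,\dots,j_d$ independently with probabilities $w_j/w$. Write $h_a=h_{f_{j_a}}$, $\pi_a=\mu_{j_a}/w_{j_a}$ and $\pi=\sum_a\pi_a$.

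We have $\|h_a\|_{\pi_a}=1$ and $\mathbb E|\pi|\le dT/w$. For $a\ne a'$, independence gives $\mathbb E\|h_a\|_{\pi_{a'}}^2\le E/w$. Hence
$$\mathbb E\Big[\frac{|\pi|}T+\sum_{a\ne a'}\|h_a\|_{\pi_{a'}}^2\Big]\le\frac{d+d(d-1)E}{w}<1.$$

Fix an outcome for which the bracket is below one. Then $|\pi|\le T$ and $\|h_a\|_\pi\ge1$ for all $a$.

Embed $L^2(\pi)$ isometrically in $\bigoplus_aL^2(\pi_a)$, and split each $h_a$ into its $a$-th component and the remainder. The first parts are orthonormal. The squared norms of the remainders sum to less than one. Therefore $\|\sum_av_ah_a\|_\pi\le2\|v\|_2$ for all $v$.

These $d$ functions are spread, which contradicts $d>D(T)$. ∎

### Proof of Lemma 2 (summary lemma)

Let $\eta=1/(200d\ell)$ and $Q_\mu(f)=\|h_f\|_\mu^2+|\mu|/T$. Say that $\nu$ has *error $\epsilon$ relative to $\mu$* if $\big||\nu|-|\mu|\big|\le\epsilon|\mu|$ and
$$|\langle h_f,h_g\rangle_\nu-\langle h_f,h_g\rangle_\mu|\le\epsilon\big(Q_\mu(f)+Q_\mu(g)\big)\quad\text{for all }f,g.$$

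*One reduction.* Let $|\mu|\ge1/2$, and define
$$\tau(z)=\frac1{|\mu|}+\max_f\frac{h_f(z)^2}{Q_\mu(f)},\qquad\bar\tau=\sum_z\mu(z)\tau(z).$$
Rescaling $\mu$ does not change $\bar\tau$, so to bound it we may take $|\mu|=T$. Then $1\le Q_\mu(f)\le T+1\le2^\ell$. Group the functions by the range $[2^{j-1},2^j]$ containing $Q_\mu(f)$. By Lemma 1, applied to the atoms of $\mu$, each group contributes at most $2d^2$. Thus $\bar\tau\le1+2d^2\ell$.

Return to the original scale. Draw $n_0$ points independently with probabilities $\mu(z)\tau(z)/\bar\tau$, and give a drawn point $z$ the weight $\bar\tau/(n_0\tau(z))$.

Fix $f,g$ and put $Q=(Q_\mu(f)+Q_\mu(g))/2$. The variable $\bar\tau h_fh_g/\tau$ has mean $\langle h_f,h_g\rangle_\mu$, absolute value at most $\bar\tau Q$, and second moment at most $\bar\tau Q^2$. The variable $\bar\tau/\tau$ has mean $|\mu|$ and obeys the same bounds with $|\mu|$ in place of $Q$. By Bernstein's inequality and a union bound, some outcome has error $\eta/2$ for a suitable
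$$n_0=O\big(d^2\ell\,\eta^{-2}\log(2|\mathcal F|)\big)=O(d^4N^4).$$

Round its weights down to multiples of $\eta/(2n_0T)$. This changes the mass and each inner product by at most $\eta/(2T)$, so the error is now at most $\eta$.

*Merging.* A summary is a measure of mass at most $2T$ with at most $n_0$ atoms, whose weights lie on this grid and whose forecasts are multiples of $1/T$. Since $\log d=O(N)$, a summary takes $b=O(n_0N)$ bits.

To summarize a block, add the summaries of its halves. Then take the first summary, in a fixed order, that has error $\eta$ relative to the sum.

Suppose both halves have error $\epsilon\le1/3$. Since $Q_\mu$ is additive in $\mu$, their sum $\nu$ has error $\epsilon$ relative to $\mu_B$. It follows that $Q_\nu\le(1+3\epsilon)Q_{\mu_B}\le2Q_{\mu_B}$. The reduced measure therefore has error at most $\epsilon+2\eta$.

By induction all errors are at most $2\eta\ell=1/(100d)$, and all masses stay within the required range. Inequality (2) follows from $|\mu_B|\le T$. ∎

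### Proof of Lemma 3 (probe lemma)

For a summary $\nu$, join two distinct members $f,g$ of $U_\nu$ by an edge when $|\langle h_f,h_g\rangle_\nu|\ge\Lambda/d$.

This graph has no independent set of size $d$. Indeed, under $\nu/\Lambda$ such a set would have a Gram matrix with diagonal entries in $[1,3]$ and off-diagonal entries below $1/d$ in absolute value. The norm of this matrix would be at most $4$. Since $|\nu|/\Lambda\le T$, the set would be spread.

For each summary $\nu$ and each $I\subseteq\mathcal F$ with $|I|<d$, let $V(\nu,I)$ be the set of members of $V$ that $I$ misses. There are at most $2^b(|\mathcal F|+1)^d$ such sets. With positive probability, a uniform sample from $V$ of size $O(R(b+dN))=O(d^6N^8)$ meets every one of them that has more than $|V|/(2R)$ members. Let $G=\mathrm{Probe}(V)$ be such a sample, with $\mathrm{Probe}(\varnothing)=\varnothing$.

Given $\nu$, let $I$ be a maximal independent subset of $G\cap U_\nu$. Each member of $U_\nu$ catches itself, so $I$ catches all of $G\cap U_\nu$. Thus $G$ is disjoint from $V(\nu,I)$, which must have at most $|V|/(2R)$ members. Every member of $V$ missed by $G$ belongs to $V(\nu,I)$. ∎

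### Proof of Lemma 4 (counter lemma)

We use the inequality $e^{u-u^2}\le1+u$ for $|u|\le1/2$.

For the analysis, give a counter to each of the at most $4T|\mathcal F|$ triples $(B,g,\omega)$. It equals zero until it is created, and keeps its final value after it is discarded.

In round $t$, the sum of $e^{C_{B,g,\omega}}$ over all triples increases by at most $\lambda(y_t-p^\circ)\Psi(p^\circ)$. This is nonpositive by the choice of $p^\circ$. Every counter therefore stays at most $\ln(4T|\mathcal F|)$.

Write $v_t=g(x_t)-p_t^\circ$. Rounding lowers a counter by at most $1$ in total, so for $g\in G_B$,
$$\sum_{t\in B}\big(\omega\lambda v_t(y_t-p_t^\circ)-\lambda^2v_t^2\big)\le\ln(4T|\mathcal F|)+1.$$

For each fixed triple, the exponentials of the partial sums of $\omega\lambda v_t(f^*(x_t)-y_t)-\lambda^2v_t^2$ form a supermartingale. By Markov's inequality and a union bound, with probability at least $1-1/T$ all triples satisfy
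$$\sum_{t\in B}\big(\omega\lambda v_t(f^*(x_t)-y_t)-\lambda^2v_t^2\big)\le\ln(4T^2|\mathcal F|).$$

Adding the two inequalities and choosing $\omega$ gives
$$\Big|\sum_{t\in B}v_t\big(f^*(x_t)-p_t^\circ\big)\Big|\le2\lambda\sum_{t\in B}v_t^2+\frac{2\beta-1}\lambda.$$
Replacing $p_t^\circ$ by $p_t$ changes each of the two sums by at most $2$. The claim follows from $2+4\lambda\le1/\lambda$. ∎

### Proof of Theorem 5 (forecasting error)

We record some consequences of (2) and $\Lambda\ge100$.

- On a block that is heavy for $f$, the true energy of $f$ is at least $0.9\Lambda$. On any other completed block it is at most $1.1\Lambda$.
- A single round is never heavy. On a critical block $B$, the true energy is therefore at most $2.2\Lambda$, and so $f\in U_{\nu_B}$.
- The critical blocks of one function are pairwise disjoint, because any two blocks are nested or disjoint.

Summing (2) over the binary partition of $\{1,\dots,t\}$ also gives
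$$|\tilde e_t(f)-e_t(f)|\le(e_t(f)+\ell)/50,\qquad\text{where }\ell\le\Gamma.\tag{3}$$

*Step 1: a low level implies low energy.* Let $f$ have level $\kappa$ after round $t$. Start from the binary partition of $\{1,\dots,t\}$, and repeatedly split in half any block that is heavy for $f$.

Each block that is split contains a critical block, and each critical block lies in at most $\ell$ blocks. There are thus at most $\kappa\ell$ splits. We end with at most $(\kappa+1)\ell$ blocks, none of them heavy. Consequently
$$\kappa\le J\quad\Longrightarrow\quad e_t(f)\le1.1\Lambda\ell(\kappa+1)\le\Gamma.\tag{4}$$

*Step 2: the archive holds at most $R$ blocks.* After round $t$, each archived block is heavy for some $f$ with $\tilde e_t(f)\le4\Gamma$. By (3), this function has $e_t(f)\le5\Gamma$.

Blocks of the same length are disjoint. Lemma 1 therefore bounds the number of archived blocks of each length by $5d^2\Gamma/(0.9\Lambda)$. Summing over the $\ell$ lengths gives at most $R$.

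*Step 3: the memory determines the sets $V_\kappa(t)$.* The value $\tilde e_t(f)$ can be computed from the stored summaries. If it exceeds $2\Gamma$, then $e_t(f)>\Gamma$ by (3). By (4), $f$ then belongs to no $V_\kappa(t)$.

Otherwise $e_t(f)\le3\Gamma$. True energy is nondecreasing in time, so (3) gives $\tilde e_u(f)\le4\Gamma$ for all $u\le t$. Hence no block that is heavy for $f$ has ever been deleted. The archive then determines the critical blocks of $f$ and whether it was missed in each of them.

The memory holds the archive, at most $\ell$ further summaries, and the probes and counters of at most $\ell$ open blocks. Each block has $O(d^6N^9)$ probes, and each probe or counter takes $O(N)$ bits. Since $R=O(d^2N^3)$, the total is $O(d^8N^{13})$.

*Step 4: the bound on survivors halves at each level.* We show by induction on $\kappa\le J$ that
$$|V_\kappa(t)|\le2^{-\kappa}|\mathcal F|\quad\text{for all }t.$$
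The case $\kappa=0$ is trivial. Let $f\in V_{\kappa+1}(t)$, and let $B$ be its latest critical block, starting in round $u+1$.

Its other critical blocks end by round $u$, so $f\in V_\kappa(u)$. It was missed by $G_B$, and hence by the subset $\mathrm{Probe}(V_\kappa(u))$. By (4) and (3), $\tilde e_{t'}(f)\le4\Gamma$ for all $t'\le t$, so $B$ is still in the archive after round $t$.

By Lemma 3 and the induction hypothesis, each archived block accounts for at most $2^{-\kappa}|\mathcal F|/(2R)$ such functions. Step 2 completes the induction. In particular, $V_J(t)$ is always empty.

*Step 5: the true function survives.* Assume the event of Lemma 4. Suppose that $g\in G_B$ catches $f^*$ in a critical block $B$.

Under $\mu_B$, the energy of $g$ is at most $3.1\Lambda$ and that of $f^*$ is at most $2.2\Lambda$. Inequality (2) then gives $|\langle h_g,h_{f^*}\rangle_{\mu_B}|\ge0.9\Lambda/d$. But Lemma 4 bounds this quantity by
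$$6.2\lambda\Lambda+2\beta/\lambda=0.71\,\Lambda/d,$$
a contradiction. So $f^*$ is always a survivor.

Its level rises by at most one per round, because its critical blocks are disjoint. By Step 4 the level never reaches $J$. Now (4) gives $e_T(f^*)\le\Gamma$. ∎

### Proof of Theorem 6 (regret)

First suppose that all $f_a$ lie in $\mathcal F_T$, whose residual dimension is at most that of $\mathcal F$. Each forecaster receives an adaptive stream of at most $T$ rounds, with labels of the correct conditional mean. Padding the stream if necessary, Theorem 5 bounds its expected cumulative squared error by $\Gamma+1$.

We repeat the standard calculation of [3]. In one round, let $\pi$ be the action distribution and $a^*$ an optimal arm. Put $\delta_a=f_a(x_t)-\hat p_a$ and $g_a=\hat p_{a^+}-\hat p_a$. The conditional expected regret is
$$\delta_{a^*}-g_{a^*}+\sum_a\pi_ag_a-\sum_a\pi_a\delta_a.$$
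We have $\sum_a\pi_ag_a\le K/\gamma$ and $1/\pi_a\le K+\gamma g_a$ for every $a$. Also,
$$\delta_{a^*}\le\frac\gamma4\pi_{a^*}\delta_{a^*}^2+\frac1{\gamma\pi_{a^*}},\qquad-\delta_a\le\frac\gamma4\delta_a^2+\frac1\gamma.$$
The regret in this round is therefore at most $3K/\gamma+(\gamma/2)\sum_a\pi_a\delta_a^2$. Summing over rounds,
$$\mathrm{Reg}\le\frac{3KT}\gamma+\frac{\gamma K(\Gamma+1)}2=K\sqrt{6T(\Gamma+1)}.$$

In general, replace each $f_a$ by a net point within $T^{-2}$. The two runs can be coupled so that they agree with probability at least $1-1/T$. Their regrets thus differ by $O(1)$. ∎

## Appendix B. Proofs: Lower Bounds

### Proof of Lemma 7 (stalling lemma)

Fix the learner's seed. We bound the regret averaged over $i$, for a family of instances that does not depend on the seed. Write $h_i=h_{f_i}$.

By (a), $\sum_u(f_i(x_u)-f_j(x_u))^2\le10A$. Hence, for each $i$,
$$\#\{u:f_i(x_u)\ge f_j(x_u)+2\Delta\}\le\frac{2.5A}{\Delta^2}=\frac{2.5m}{q\rho}.\tag{5}$$
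Averaging over $i$ and using (c) gives $\rho\le2.5$. Set
$$s=\frac{\rho^2k}{11200\,\bar MW},\qquad\varepsilon=\sqrt{\frac s{40A}}.$$
Either hypothesis on $W$ gives $W\ge k/\bar M$. Thus $s\le\rho^2/1600<1/6$ and $\varepsilon\le1/8$. The first hypothesis also gives $s\le\bar M/k$.

*The environment.* It makes $W$ passes through $x_1,\dots,x_m$. Each context is repeated until arm 1 is played or $q$ rounds have elapsed. The passes take at most $T$ rounds, and any remaining rounds show $x_1$.

Under $P_i$, arm 1 has mean $\frac12+\varepsilon f_i$. Under an auxiliary law $P_0$, it has mean $\theta_u=\frac12+\varepsilon p_u$ at position $u$. Under all these laws, arm 2 has mean $\frac12+\varepsilon(f_j+\Delta)$.

Arm 1 is played at most once per position in each pass. We can therefore draw its potential rewards $Y=(y_1,\dots,y_m)$ independently at the start of the pass.

Let $S$ and $S'$ be the pair (memory, round number) before and after the pass. Each takes at most $2^{\bar M}$ values. Given $(S,Y)$, the course of the pass has the same distribution under all the laws.

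*Information retained in one pass.* Condition on $S$, and take expectations under $P_0$. The likelihood ratio of $Y$ under $P_i$ to $P_0$ is
$$Z_i=\prod_u\big(1+\varepsilon h_i(z_u)\xi_u\big),\qquad\xi_u=\frac{y_u-\theta_u}{\theta_u(1-\theta_u)},\qquad|\xi_u|\le\frac83.$$
Let $X_i=\varepsilon\sum_uh_i(z_u)\xi_u$. Its terms are independent, centered and at most $1/3$ in absolute value. By (a), the squares of their maximal absolute values sum to at most $40A\varepsilon^2=s$. Hence
$$\ln Z_i\ge X_i-s,\qquad\mathbb EX_i^4\le3s^2,\qquad\mathbb E(Z_i-1-X_i)^2\le e^s-1-s\le s^2.\tag{6}$$

The likelihood ratio of $S'$ is $\bar Z_i=\mathbb E[Z_i\mid S']$. For $v>0$,
$$v-1-\ln v\le(v-1)^2+\chi(v),\qquad\text{where }\chi(v)=\max\{0,-\ln(2v)\}$$
is convex. By (6) and $s<1/6$, we have $\chi(Z_i)\le(-X_i-\frac12)_+\le X_i^4$. Jensen's inequality and (6) now give
$$\mathrm{KL}\big(P_0(S'\mid S)\,\|\,P_i(S'\mid S)\big)=\mathbb E[\bar Z_i-1-\ln\bar Z_i]\le2\,\mathbb E\big(\mathbb E[X_i\mid S']\big)^2+5s^2.\tag{7}$$
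If $h_i$ is nonzero for at most one $u$, then $Z_i=1+X_i\ge2/3$, and (7) holds without the term $5s^2$.

Since $\theta_u(1-\theta_u)\ge15/64$, Pinsker's inequality gives $\mathbb E(\mathbb E[\xi_u\mid S'])^2\le10\,I(y_u;S')$. The $y_u$ are independent, so
$$\sum_uI(y_u;S')\le I(Y;S')\le\bar M\ln2.$$
The matrix $(h_i(z_u))_{i,u}$ has squared operator norm at most $5A$, by (a). Therefore
$$\sum_i\mathbb E\big(\mathbb E[X_i\mid S']\big)^2\le5A\varepsilon^2\cdot7\bar M\le s\bar M.$$
Under either hypothesis on $W$, the average over $i$ of the divergence in (7) is thus at most $7s\bar M/k$.

*Accumulated information.* By the chain rule and data processing, the average divergence between the laws of $S$ at the start of any pass is at most $7Ws\bar M/k=\rho^2/1600$.

The vector $Y$ is independent of $S$. By (6) it adds a divergence of $-\mathbb E\ln Z_i\le s\le\rho^2/1600$. Pinsker's and Jensen's inequalities then show that the total variation distance between the laws of the pass under $P_0$ and $P_i$, averaged over $i$, is at most $\rho/40$.

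*Regret in one pass.* Define $r_i$ by charging, at each position $u$:

- $\varepsilon\Delta$, if arm 1 is played there and $f_i(x_u)\le f_j(x_u)$;
- $q\varepsilon\Delta$, if arm 1 is not played there and $f_i(x_u)\ge f_j(x_u)+2\Delta$.

Then $r_i$ is at most the regret of the pass in instance $i$. For every sequence of actions, (b) and (c) give $\frac1k\sum_ir_i\ge\varepsilon\Delta m/4$. By (5) and $\rho\le2.5$, we also have $0\le r_i\le5\varepsilon\Delta m/\rho$. Changing measure,
$$\frac1k\sum_i\mathbb E_{P_i}r_i\ge\frac{\varepsilon\Delta m}4-\frac{5\varepsilon\Delta m}\rho\cdot\frac\rho{40}=\frac{\varepsilon\Delta m}8.$$

Sum over the $W$ passes. Since $Wmq\ge T/2$, the square of the average regret is at least
$$\frac{W^2\varepsilon^2\Delta^2m^2}{64}=\frac{\rho\,(Ws)(Wmq)}{2560}\ge c\,\frac{\rho^3kT}{\bar M}.\qquad∎$$

### Proof of Theorem 8 (memory–regret lower bound)

Let $f_1,\dots,f_k$ be spread under $\mu$, with $|\mu|\le T_0$. By dropping at most three functions, we may assume that $4$ divides $k$ and that still $k\ge20$.

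*Passing to a sequence.* Draw $n=16k^2T_0$ points from $\mu/|\mu|$, and give each the weight $1/A$, where $A=n/|\mu|\ge1$. The expected squared Frobenius error of the Gram matrix is at most $4k^2|\mu|/n\le1/4$. Hence some sequence $z_1,\dots,z_n$ has Frobenius error at most $1/2$.

This sequence satisfies condition (a) of Lemma 7, and so do all its subsequences. It also satisfies $\sum_uh_{f_i}(z_u)^2\ge A/2$ for each $i$.

*Choosing the second arm.* By (a), the average residual $\frac1k\sum_ih_{f_i}$ has sum of squares at most $5A/k\le A/4$. The variances of $f_i(x_u)$ over a uniform index $i$ therefore sum, over $u$, to at least $A/4$.

Let $m_u$ be the midpoint of the two middle values among $f_1(x_u),\dots,f_k(x_u)$. The mean squared deviation from $m_u$ is at least the variance. If necessary, replace every $f_i$ by $1-f_i$ and every $p_u$ by $1-p_u$, which preserves (a). We then have
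$$\sum_u\frac1k\sum_i\big(f_i(x_u)-m_u\big)_+^2\ge A/8.$$

At each $u$, rank the values $f_i(x_u)$ in increasing order, breaking ties arbitrarily. Call $j$ *central* at $u$ if its rank lies in $(k/4,k/2]$. In that case $f_j(x_u)\le m_u$, and condition (b) holds at $u$. A quarter of the indices are central at each $u$, so some $j$ satisfies
$$\sum_{u:\ j\text{ central}}\ \frac1k\sum_i\big(f_i(x_u)-f_j(x_u)\big)_+^2\ge A/32.$$

*Choosing the scales.* Differences below $1/(8\sqrt n)$ contribute at most $1/64\le A/64$ to this sum. The others fall into $O(\log n)$ ranges $[2\Delta,4\Delta)$ with $\Delta\le1/2$.

For a given $\Delta$, let $\phi_u$ be the fraction of indices $i$ with $f_i(x_u)\ge f_j(x_u)+2\Delta$. Its nonzero values fall into $O(\log k)$ ranges $[1/q,2/q)$, where $q\le2k$ is a power of two.

By the pigeonhole principle, there are $\Delta$ and $q$ for which the number $m$ of positions with $j$ central and $\phi_u\in[1/q,2/q)$ satisfies
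$$\rho=\frac{m\Delta^2}{qA}\ge\frac c{\log n\,\log k}.$$

These positions satisfy (a), (b) and (c). Moreover $mq\le32k^3T_0$, so $W\ge k^2$ and Lemma 7 applies. Its two mean functions are attenuations of the original $f_i$ and $f_j$, so they belong to $\mathcal F$. Since $\log n=O(\log(kT_0))$, the bound follows. ∎

### Proof of Corollary 9 (characterization)

Statement 1 implies statement 2 by Theorem 5, applied to $\mathcal F_T$, and the coupling in the proof of Theorem 6.

Statement 2 implies statement 3 by the regret calculation in that proof, which applies to any deterministic forecaster. Statement 3 includes statement 4.

Assume statement 4, and let $k=D(T_0)\ge20$. Take $T=32k^5T_0$. Since $k\le4(|\mathcal X|+1)$, we have $\log T\le\mathrm{poly}(n,\log T_0)$. Theorem 8 gives
$$k\le O\big(\log^6(kT_0)\big)\cdot\bar M\cdot\frac{\mathrm{Reg}^2}T\le\mathrm{poly}(n,\log T_0).\qquad∎$$

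## Appendix C. Proofs: Gated Networks

### Proof of Theorem 10 (isolated contexts)

Let $k=\min\{n,\lfloor(T\bar M/2)^{1/3}\rfloor\}$. The inequalities $\log_2(T+1)\le\bar M\le\sqrt T/2$ imply $k\ge2$ and
$$k^2\lceil k/\bar M\rceil\le k^3/\bar M+k^2\le T.$$

Let $f_i$ be the indicator of $x_i$, for $i\le k$. Apply Lemma 7 to the points $(x_u,0)$ with $u\le k-1$, taking $j=q=k$, $A=1$ and $\Delta=1/2$.

Conditions (a)–(c) hold, and $\rho=(k-1)/(4k)\ge1/8$. Each residual is nonzero for at most one $u$, and $W\ge\lceil k/\bar M\rceil$. By isolation, the two mean functions agree with members of $\mathcal F$ on all contexts shown. The regret is therefore at least $c\sqrt{kT/\bar M}$, which gives the claim. ∎

### Proof of Proposition 11 (small dimension)

Let $f_1,\dots,f_k$ be spread under $\mu$, and write $h_i=h_{f_i}$. All norms are in $L^2(\mu)$.

(i) Let $\Pi$ project onto the space of logits. On the relevant range, the derivative of the sigmoid lies in $[3/16,1/4]$. So, pointwise, $f_i-f_j$ differs from $7/32$ times the difference of their logits by at most $|f_i-f_j|/6$. Hence $\|\Pi(h_i-h_j)\|^2\ge\frac{35}{36}\|h_i-h_j\|^2$.

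On the other hand, spreadness and (1) give
$$\sum_{i,j}\|h_i-h_j\|^2=2k\sum_i\|h_i\|^2-2\Big\|\sum_ih_i\Big\|^2\ge2k(k-4),$$
$$\sum_{i,j}\|\Pi(h_i-h_j)\|^2\le2k\sum_i\|\Pi h_i\|^2\le8kP.$$
Thus $k\le5P+4$.

(ii) Let $f_i$ equal $a_i$ on $x\le\tau_i$ and $b_i$ elsewhere, with $\tau_1$ the smallest threshold. Put
$$w_i=\mu(\tau_1<x\le\tau_i),\qquad w_i'=\mu(x>\tau_i),\qquad v_i=\min(w_i,w_i').$$
The sum $w_i+w_i'$ does not depend on $i$. We have
$$8\ge\|h_i-h_1\|^2\ge w_i(a_i-b_1)^2+w_i'(b_i-b_1)^2\ge v_i(a_i-b_i)^2/2.$$
Therefore $(a_i-b_i)^2\max(v_i,1)\le16$.

Divide $[0,T]$ into $O(\log T)$ intervals such that any $v,v'$ in the same interval satisfy $|v-v'|\le\max(v,1)/32$. Group the indices by the interval containing $v_i$ and by which of $w_i,w_i'$ is smaller. Pick one representative $j$ from each group. Let $\Pi$ project onto the span of the constant function, the coordinate $p$, and the indicators of $\{x\le\tau_j\}$ for the representatives.

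If $i$ is in the group of $j$, the mass between $\tau_i$ and $\tau_j$ is $|v_i-v_j|$. Hence
$$\|h_i-\Pi h_i\|^2\le(a_i-b_i)^2\,|v_i-v_j|\le1/2.$$
It follows that $\|\Pi h_i\|^2\ge1/2$ for every $i$. By (1), $k\le8\operatorname{rank}\Pi=O(\log T)$. ∎
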